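# Exactly Solvable Alignment Games: A Group-Size Dichotomy for Answer-Level Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Answer-Level Fine-Tuning (ALFT) optimizes a penalty on a model's answer distribution using $K$ rollouts per prompt. The associated reward has an unbiased estimator only when it is a polynomial, and this has been taken as the limit of exact small-group training. We determine the actual limit for separable analytic penalties, over all rules that compute advantages from a group's answer coincidences, rewards and likelihood ratios.

A bounded group size can make the optimum an isolated fixed point for almost every reward if and only if the inverse of the penalty's derivative is an algebraic function of $u$, of an exponential, or of an elliptic function. Every other penalty needs $K=\Theta(m)$ on prompts with up to $m$ answers. Shannon entropy and the collision penalty are in the first class, but their sum is in the second. For rational and log-rational rewards, we find the exact minimal group size and give globally convergent rules that attain it.

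## 1 Introduction

ALFT trains a language model through the distribution of its final answers. Mohri, Schneider and Wu (2026) formulated it as a Distributional Alignment Game, which they solve with Group Relative Policy Optimization (GRPO; Shao et al., 2024). An answer of probability $p$ is charged $h(p)$, where the *link* $h$ is the derivative of the penalty. Since $p$ is a sum over latent reasoning traces, it must be inferred from a small group of rollouts.

Mohri, Schneider and Zhong (2026) studied the resulting bias. The expectation of any function of an answer count is a polynomial in $p$, a fact they call the polynomial trap. They obtained exact algorithms for polynomial links and an optimal weighted bias of $\Theta(1/K^2)$ for the logarithm. They concluded that the logarithmic game cannot be solved exactly with finite groups.

However, exact training only requires that the expected update vanish at the right policy. The update need not estimate the gradient. It may also use the likelihood ratio between the policy and the reference model, which is already computed for the KL penalty. We ask which games can be solved exactly by any update of this kind. Our main contributions are the following.

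- **A Complete Dichotomy.** A bounded group size isolates the optimum exactly when $h^{-1}$ satisfies an algebraic addition theorem. By a theorem of Weierstrass, this gives an algebraic, an exponential and an elliptic family. For every other link, the required group size lies between $m/6$ and $m+2$ (Theorem 4). With a fixed group size, no number of independent prompts can even certify optimality for such a link (Theorem 7).
- **Exact Group Sizes and Global Convergence.** When $h$ is a rational function or a multiple of the logarithm of one, we compute the least $K$ for which the optimum can be made the only fixed point. The optimal rules converge from every initialization (Theorems 8 and 9).
- **Consequences for Standard Games.** Adding any nonconstant polynomial link to the logarithm destroys solvability. A Tsallis penalty is locally solvable exactly when its order is rational, and globally solvable exactly when three times its order is an integer (Corollaries 10 and 11).

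**Related Work.** *Unbiased estimation:* The closest work is Mohri, Schneider and Zhong (2026), whose falling-factorial estimators we use. Their bias bounds concern count-based rewards and are unaffected by our results. Frongillo, Kimpara and Waggoner (2022) give a polynomial characterization of the divergences implementable by sample-based losses. *Group updates:* Zhou et al. (2026) analyze the GRPO gradient as a U-statistic. Gao et al. (2026) show that group baselines shift fixed points, and give an unbiased gradient of the expected group reward, which is again polynomial in the policy.

*Borrowed ideas:* Reading the log-likelihood ratio as a reward, and cancelling a normalizer by comparing two samples, come from DPO (Rafailov et al., 2023). Our positive results produce pairwise imitation dynamics, whose Lyapunov analysis in potential games is standard when payoffs are observed (Sandholm, 2010; Zino, Como and Fagnani, 2017). Lemma 1 uses the stability of Cauchy's equation, an idea due to Hyers (1941).

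**Organization.** Section 2 defines the model. Section 3 identifies fixed points that no rule can avoid, and Section 4 proves the dichotomy. Section 5 gives optimal group sizes and convergence. Section 6 treats examples, and Section 7 gives practical guidance.

## 2 Preliminaries: Answer-Level Fine-Tuning with Group Rules

The ALFT objective separates over prompts, so we describe one prompt. An *instance* consists of a finite set of traces $\mathcal Y$, a parser $\mathsf E$ onto a set $\mathcal Z$ of at least three answers, a full-support reference policy $\pi_0$, and a reward $r\in\mathbb R^{\mathcal Z}$. With $\nu_\pi$ the answer marginal of $\pi$, the objective is

$$
\mathcal J(\pi)=\sum_z\phi(\nu_\pi(z))-\sum_z r(z)\nu_\pi(z)+\beta\,\mathrm{KL}(\pi\|\pi_0).
$$

Throughout, $\beta>0$ is fixed and the link $h=\phi'$ is real analytic on $(0,1)$ with $h'>0$. We write $I=h((0,1))$ and $g=h^{-1}$.

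The objective is $\beta$-strongly convex. Its minimizer $\pi^*$, the equilibrium policy of the game, has full support because the KL term has slope $-\infty$ at the boundary. All policies below have full support. Define

$$
\ell(y)=\log\frac{\pi(y)}{\pi_0(y)},\qquad s(y)=r(\mathsf E y)-\beta\ell(y),\qquad \rho(y)=s(y)-h(\nu_\pi(\mathsf E y)).
$$

The *score* $s(y)$ is observable. Since $\partial\mathcal J/\partial\pi(y)=\beta-\rho(y)$, a policy is optimal exactly when $\rho$ is constant, that is, when

$$
\nu_\pi(\mathsf E y)=g(s(y)-c)\quad\text{for some }c\text{ and all }y. \tag{1}
$$

The normalizer $c$ is unknown and varies with the prompt.

**Group Rules.** Draw $y_1,\dots,y_K$ independently from $\pi$, with answers $z_i$ and scores $s_i$. The *observation* records which answers coincide, together with the *marks* $(r(z_i),\ell(y_i))$. A *$K$-rule* is a real Borel function $A$ of the observation. It is the advantage of $y_1$, and the other rollouts are treated by relabeling.

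Put $\bar A(y)=\mathbb E[A\mid y_1=y]$. The expected policy-gradient update is $\sum_y\bar A(y)\nabla\pi(y)$, so we call $\pi$ a *rest point* if $\bar A$ is constant. The natural-gradient flow of the rule is

$$
\dot\pi(y)=\pi(y)\big(\bar A(y)-\mathbb E_\pi\bar A\big). \tag{2}
$$

This model includes count-based rewards, lookup tables, group baselines, standardization and sampled KL penalties. It excludes critics and per-prompt memory. It also excludes the text of a trace and its raw probability $\pi(y)$, which can be changed by splitting traces without changing the game.

On a class of instances, a rule is

- *consistent* if $\pi^*$ is always a rest point;
- *locally exact* if it is consistent and, for each $(\mathcal Y,\mathsf E,\pi_0)$ and almost every $r$, the rest point $\pi^*$ is isolated;
- *exact* if $\pi^*$ is always the unique rest point.

When no class is named, we mean all instances. At the optimum, $r=h(\nu_{\pi^*})+\beta\log(\nu_{\pi^*}/\nu_{\pi_0})+c\mathbf 1$. This is a smooth function of $(\nu_{\pi^*},c)$, so a property of almost every such pair holds for almost every $r$.

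## 3 The Origin of Spurious Equilibria in Small Groups

A rule may combine its $K$ scores arbitrarily, and it may use the constraint $\sum_z\nu_\pi(z)=1$ to learn about $c$. Appendix A shows that this solves every game once the group is large enough to contain all the answers. We now show what remains possible for smaller groups.

### 3.1 Passing from Integer to Real Multiplicities

Fix $n\ge2$ and let $B=(0,1/n)^2$. Measures in this subsection are real and finitely supported on $B$. A measure $M$ is *balanced* if $\int a\,dM(a)=(1,1)$. A *tiling* is a balanced sum of at most $3n$ unit point masses. Consider a functional with symmetric kernels,

$$
P(M)=\sum_{k=0}^n\int f_k\,dM^{\otimes k}.
$$

**Lemma 1 (Extension from Tilings).** *Suppose $|P|\le\eta$ on tilings. Assume either that the kernels are bounded, or that they are Borel and $\eta=0$. Then $|P(M)|\le C\eta$ for every balanced $M$, where $C$ depends only on $n$ and the total variation of $M$.*

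*Proof.* Implied constants depend only on $n$. Fix independent $b_1,b_2\in B$ with $b_1+b_2\in B$. Write $a=u_1(a)b_1+u_2(a)b_2$, and set

$$
Lf(a)=f(a)-u_1(a)f(b_1)-u_2(a)f(b_2).
$$

Then $L^2=L$.

**Step 1 (One variable).** Suppose $|f(a)+f(a')-f(a+a')|\le\eta$ whenever $a,a',a+a'\in B$, where $f$ is bounded, or Borel with $\eta=0$. We claim that $Lf=O(\eta)$.

Fix $a$ and let $e(\lambda)=f(\lambda a)-\lambda f(a)$ on $(0,1]$. In the Borel case, $e$ solves Cauchy's equation and $e(1)=0$, so $e=0$. In the bounded case, let $S=\sup|e|$. We have $|2e(\lambda)-e(2\lambda)|\le\eta$ for $\lambda\le1/2$, and $|e(\lambda)+e(1-\lambda)|\le\eta$ for $\lambda<1$. Thus $S\le(S+3\eta)/2$, so $S\le3\eta$.

Now fix $\lambda\in(0,1)$ with $|\lambda u_i|<1/2$ on $B$. Apply $f$ to both sides of

$$
\tfrac12b_1+\tfrac12b_2+\lambda a=\big(\tfrac12+\lambda u_1(a)\big)b_1+\big(\tfrac12+\lambda u_2(a)\big)b_2 .
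$$

Approximate additivity and homogeneity give $\lambda Lf(a)=O(\eta)$.

**Step 2 (Normalization).** Let $M_*=\sum_i u_i(1,1)\delta_{b_i}$, and let $L^*$ be the adjoint of $L$. For balanced $M$ we have $M_*+L^*M=M$. We may therefore replace $P(M)$ by $P(M_*+L^*M)$, after which $f_k=L^{\otimes k}f_k$ for every $k$.

**Step 3 (Downward induction).** Suppose $f_j=O(\eta)$ for all $j>k$. Then the part of $P$ of degree at most $k$ is $O(\eta)$ on tilings. If $k=0$, this bounds $f_0$, since tilings exist.

If $k\ge1$, take $a_i,a_i'\in B$ with $a_i+a_i'\in B$, for $i\le k$. Complete the $k$ sums to a tiling by adding $n$ equal points. Splitting any subset of the sums into their summands gives $2^k$ tilings. The alternating sum over these tilings yields

$$
k!\int f_k\,d\bigotimes_{i=1}^k\big(\delta_{a_i}+\delta_{a_i'}-\delta_{a_i+a_i'}\big)=O(\eta).
$$

Applying Step 1 in each variable in turn gives $f_k=L^{\otimes k}f_k=O(\eta)$. All the kernels are thus $O(\eta)$, which proves the lemma. ∎

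### 3.2 The Closure Principle

Consider an instance with answers $1,\dots,m$ and one trace per answer. Let $p$ be a policy with marks $(r_j,\ell_j)$ and scores $s_j$. As $c$ varies, the right side of (1) traces the curve

$$
\gamma_s(c)=\big(g(s_1-c),\dots,g(s_m-c)\big).
$$

Call a point $x=\gamma_s(c)$ *admissible* if $x_j<1/(2K)$ and $x_je^{-\ell_j}<1/(2K)$ for all $j$. Its coordinates need not sum to one.

**Theorem 2 (Closure Principle).** *For every function $A$ of the observation, there are polynomials $\Phi_1,\dots,\Phi_m$ on $\mathbb R^m$ with the following properties.*

1. *$\Phi_i(p)=\bar A(i)$ and $\deg\Phi_i\le K-1$. The only possible monomial of degree $K-1$ in $\Phi_i$ is $x_i^{K-1}$.*
2. *If $A$ is a consistent rule on instances with at most $6K$ answers, then $\Phi_1(x)=\dots=\Phi_m(x)$ at every admissible $x$.*
3. *If $A$ is bounded and $|\mathbb EA|\le1$ under every optimal policy, then $|\sum_ip_i\Phi_i(x)|\le C_x$ at every admissible $x$, with $C_x$ independent of $A$.*

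*Proof.* **Part 1.** For a partition $\tau$ of $\{1,\dots,K\}$, let $A_\tau$ be the function of the marks that $A$ applies on the coincidence pattern $\tau$. Möbius inversion gives functions $\tilde A_\sigma$ with $A_\tau=\sum_{\sigma\text{ refines }\tau}\tilde A_\sigma$.

A *particle* $\xi=(w,r,\ell)$ consists of a mass and a mark. Write the blocks of $\sigma$ as $S_1\ni1,S_2,\dots,S_k$. For a finitely supported measure $M$ on particles, define

$$
\Phi(\xi_1;M)=\sum_\sigma w_1^{|S_1|-1}\int\tilde A_\sigma\prod_{b=2}^k w_b^{|S_b|}\,dM(\xi_2)\cdots dM(\xi_k),
$$

where $\tilde A_\sigma$ receives the mark of $\xi_b$ in all positions of $S_b$. A tuple of answers is constant on the blocks of $\sigma$ exactly when $\sigma$ refines its pattern. Hence $\bar A(i)=\Phi(\xi_i;\sum_j\delta_{\xi_j})$ whenever the answers have one trace each and particles $\xi_j$.

Now give answer $j$ the mass $x_j$ and the real multiplicity $p_j/x_j$:

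$$
M_x=\sum_j\frac{p_j}{x_j}\,\delta_{(x_j,r_j,\ell_j)},\qquad \Phi_i(x)=\Phi\big((x_i,r_i,\ell_i);M_x\big).
$$

The denominators cancel, and a partition with $k$ blocks contributes a homogeneous polynomial of degree $K-k$. This proves Part 1.

**Parts 2 and 3.** Fix $c$ and put $n=2K$. Identify $(w,w_0)\in B$ with the particle of mass $w$ that has $\ell=\log(w/w_0)$ and $r=h(w)+c+\beta\ell$. By (1), a tiling then describes an optimal policy of an instance with at most $6K$ answers.

If $x=\gamma_s(c)$ is admissible, then $M_x$ is supported on the points $(x_j,x_je^{-\ell_j})\in B$. It is balanced because $\sum_jp_j=\sum_jp_je^{-\ell_j}=1$.

For Part 2, the functional

$$
P(M)=\iint ww'\big(\Phi(\xi;M)-\Phi(\xi';M)\big)^2\,dM(\xi)\,dM(\xi')
$$

has degree at most $2K$ and vanishes on tilings. Lemma 1 gives $\sum_{i,j}p_ip_j(\Phi_i(x)-\Phi_j(x))^2=0$. For Part 3, apply Lemma 1 with $\eta=1$ to $P(M)=\int w\,\Phi(\xi;M)\,dM(\xi)$. ∎

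Call $p$ a *$K$-mimic* if every polynomial of degree less than $K$ that vanishes at all admissible points also vanishes at $p$. Parts 1 and 2 show that **a $K$-mimic is a rest point of every $K$-rule that is consistent on instances with at most $6K$ answers.**

## 4 Addition Theorems and the Group-Size Dichotomy

### 4.1 Characterization of Solvable Games

We say that $h$ is of *Weierstrass type* if $g$ is algebraic over $\mathbb C(\psi)$, where $\psi(u)$ is $u$, an exponential $e^{\lambda u}$ with $\lambda\in\mathbb C\setminus\{0\}$, or a Weierstrass elliptic function $\wp(u)$. Examples are $h(p)=\sqrt p$, $\log p$ and $\int_0^p(1-x^4)^{-1/2}dx$, respectively.

In each case $\psi(u+t)$ is algebraic over $\mathbb C(\psi(u),\psi(t))$, and adding a constant to $h$ does not change its type. We use the classical converse (Phragmén, 1885; Koebe, 1914; see Villarino, 2012, for an exposition).

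**Theorem 3 (Weierstrass).** *Let $f$ be nonconstant and holomorphic near $0$. If $G(f(u+t),f(u),f(t))=0$ for a nonzero polynomial $G$ and all small $u,t$, then $f$ is algebraic over $\mathbb C(\psi)$ for one of the functions $\psi$ above.*

Let $K_h(m)$ be the least $K$ for which some $K$-rule is locally exact on instances with at most $m$ answers.

**Theorem 4 (Group-Size Dichotomy).**

1. *If $h$ is of Weierstrass type, a single rule with finite $K$ is locally exact on all instances. For almost every reward, $\pi^*$ is locally exponentially stable under its flow.*
2. *Otherwise, $m/6<K_h(m)\le m+2$ for all sufficiently large $m$.*

We prove Part 1 in Section 4.2, the lower bound in Section 4.3, and the upper bound in Appendix A.

### 4.2 Algorithm: Pairwise Comparison Rules

Let $\Gamma(t,p,q)=\sum_{a+b\le D}\Gamma_{ab}(t)p^aq^b$ have smooth coefficients and satisfy $\Gamma(-t,q,p)=-\Gamma(t,p,q)$. Write $X^{\underline a}$ for a falling factorial.

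> **Algorithm 1: Pairwise advantage with $K=D+2$**
>
> 1. Sample $y_1,\dots,y_K$ and compute their answers and scores.
> 2. If $z_1=z_2$, return $s_1-s_2$.
> 3. Otherwise, let $X$ and $X'$ count the occurrences of $z_1$ and $z_2$ among $z_3,\dots,z_K$.
> 4. Return $\displaystyle\sum_{a+b\le D}\Gamma_{ab}(s_1-s_2)\,\frac{X^{\underline a}\,(X')^{\underline b}}{D^{\underline{a+b}}}$.

By the formula for multinomial factorial moments, this rule satisfies

$$
\bar A(y)-\mathbb E_\pi\bar A=\sum_{y'}\pi(y')\,C(y,y'),\qquad C(y,y')=-C(y',y). \tag{3}
$$

Here $C(y,y')=\rho(y)-\rho(y')$ when the answers agree, and $C(y,y')=\Gamma\big(s(y)-s(y'),\nu_\pi(\mathsf Ey),\nu_\pi(\mathsf Ey')\big)$ otherwise. For any rule of the form (3), the flow (2) satisfies

$$
-\dot{\mathcal J}=\operatorname{Cov}_\pi(\rho,\bar A)=\tfrac12\sum_{y,y'}\pi(y)\pi(y')\,C(y,y')\big(\rho(y)-\rho(y')\big). \tag{4}
$$

**Lemma 5 (Local Contraction).** *Suppose that $C(y,y')=W_{yy'}(\rho(y)-\rho(y'))$ near $\pi^*$, with $W_{yy'}\ge w>0$. Then $\pi^*$ is an isolated rest point, and $\dot{\mathcal J}\le-\mu(\mathcal J-\mathcal J(\pi^*))$ near $\pi^*$ for some $\mu>0$.*

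*Proof.* At $\pi^*$ we have $C=0$. By (4), $-\dot{\mathcal J}\ge w\operatorname{Var}_\pi\rho$. Strong convexity gives $\mathcal J-\mathcal J(\pi^*)\le\operatorname{Var}_\pi\rho/(2\beta\min_y\pi(y))$. ∎

*Proof of Theorem 4, Part 1.* Work on the connected domain $\{(u,t):u,u+t\in I\}$. The functions $g(u+t)$, $g(u)$ and $\psi(t)$ are algebraic over $\mathbb C(\psi(u),\psi(t))$, so they satisfy a nonzero polynomial relation $G$. Choose $G$ of least degree in its first argument. This degree is positive, since $g(u)$ and $\psi(t)$ are algebraically independent. By minimality, $\partial_1G$ is not a relation.

Write $\psi$ as a quotient of entire functions and clear denominators in $G(p,q,\psi(t))$. We obtain a polynomial $Q(t,p,q)$ in $(p,q)$ whose coefficients are entire in $t$. It vanishes on the surface

$$
\Sigma=\{(t,p,q):t=h(p)-h(q)\},
$$

while $\partial_pQ$ does not vanish identically there. For real arguments, set

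$$
\Gamma_0=-\operatorname{Re}\big(Q\,\overline{\partial_pQ}\big),\qquad \Gamma(t,p,q)=\Gamma_0(t,p,q)-\Gamma_0(-t,q,p).
$$

We have $\Gamma_0=(t-h(p)+h(q))W_0$ with $W_0$ analytic. Differentiating in $p$ gives $W_0=|\partial_pQ|^2/h'(p)$ on $\Sigma$. Hence $\Gamma=(t-h(p)+h(q))W$, where $W$ is positive on $\Sigma$ for almost every $(p,q)$.

Algorithm 1 with this $\Gamma$ is consistent, because $\Gamma$ vanishes on $\Sigma$. Since there are at least three answers, almost every marginal $\nu_{\pi^*}$ has $W>0$ at all of its pairs of coordinates. Lemma 5 then applies. ∎

### 4.3 The Fundamental Limit for All Other Links

**Proposition 6 (Arcs of Spurious Equilibria).** *Suppose $h$ is not of Weierstrass type. There is $m_0$ such that the following holds for all $K$ and all $m\ge\max(m_0,2K+1)$. Take $m$ answers, one trace per answer, and uniform $\pi_0$. For a nonempty open set of rewards, $\pi^*$ lies on a nonconstant arc of $K$-mimics.*

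*Proof.* Consider the fraction field of the real analytic functions on $I^k$, with derivation $\partial=\sum_j\partial/\partial s_j$ and field of constants $\mathbb F_k$. Let $\mathcal W_{k,n}$ be the Wronskian of the monomials of degree at most $n$ in $g(s_1),\dots,g(s_k)$. Call $k$ *free* if $\mathcal W_{k,n}\not\equiv0$ for every $n$.

By the Wronskian criterion, $k$ is free exactly when these $k$ functions are algebraically independent over $\mathbb F_k$. The integer $1$ is free because $g$ is nonconstant.

**Step 1 (The integer 2 is free).** Suppose instead that $\mathcal W_{2,n}\equiv0$. Translate $h$ so that $0\in I$. Analytic functions with zero Wronskian are linearly dependent. So for each small $t$, the functions $u\mapsto g(u+t)$ and $u\mapsto g(u)$ satisfy a nonzero polynomial relation of degree at most $n$.

List their monomials of degree at most $n$ as $e_1(u,t)=1,e_2(u,t),\dots$. The determinant $\det[e_l(u_i,t)]_{i,l\le N}$ vanishes identically when all of them are used. Take the least $N$ for which it does, and fix $u_1,\dots,u_{N-1}$ so that the preceding determinant is not identically zero in $t$. Expansion along the last row gives

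$$
\sum_{l\le N}C_l(t)\,e_l(u,t)=0,\qquad C_N\ne0.
$$

The coefficients lie in $\mathbb L=\mathbb R(g(t),g(u_1+t),\dots,g(u_{N-1}+t))$. This field consists of functions of $t$ alone, so $g(u)$ is transcendental over it. Thus $g(u+t)$ is algebraic over $\mathbb L(g(u))$.

The relations for the shifts $u_i$ show that $\mathbb L$ is algebraic over $\mathbb R(g(t))$. Hence $g(u+t)$ is algebraic over $\mathbb R(g(u),g(t))$. By Theorem 3, $h$ is of Weierstrass type, a contradiction.

**Step 2 (A larger manifold containing the curve).** Suppose first that some integer is not free, and let $d+1$ be the least one. Then $d\ge2$. Put $m_0=d+2$.

Choose a relation $P\in\mathbb F_{d+1}[X_1,\dots,X_{d+1}]$ among $g(s_1),\dots,g(s_{d+1})$ of least degree in $X_{d+1}$. This degree is positive because all $\mathcal W_{d,n}$ are nonzero. So on a dense open subset of $I^{d+1}$, the coefficients of $P$ are analytic and $\partial P/\partial X_{d+1}$ is nonzero at $(g(s_j))_j$.

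Choose $p^0$ in the open $m$-simplex with all coordinates below $1/(2K)$, and let $s^0=h(p^0)$. Since $m\ge d+2$, projections of the simplex onto $d+1$ coordinates are open maps. We can therefore arrange that $(s_1^0,\dots,s_d^0,s_j^0)$ lies in the dense open set for every $j>d$.

For each such $j$, solve $P(s_1,\dots,s_d,s_j;x,X)=0$ for $X$ near $p_j^0$, by the implicit function theorem. This gives an analytic map

$$
f(s,x)=\big(x,f_{d+1}(s,x),\dots,f_m(s,x)\big)
$$

for $s$ in a ball $U$ about $s^0$ and $x$ in a ball about $(p_1^0,\dots,p_d^0)$. For fixed $s$, its coordinates are algebraic functions of $x$. The coefficients of $P$ are unchanged by $s\mapsto s-c\mathbf 1$, so local uniqueness gives

$$
\gamma_s(c)=f\big(s,\gamma_s(c)_{1..d}\big)\qquad(s\in U,\ |c|<c_0) \tag{5}
$$

for small $U$ and $c_0$. If instead every integer is free, put $m_0=3$, $d=m$ and $f(s,x)=x$, with any $p^0$ whose coordinates are below $1/(2K)$.

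Shrink the neighborhoods so that $f$ is positive, and so that $\gamma_s(c)_j$ and $\gamma_s(c)_j/(mf_j(s,x))$ stay below $1/(2K)$. This is possible because $m>2K$. Shrink $U$ further so that every $s\in U$ has a normalizer $c(s)\in(-c_0,c_0)$ with $\sum_j\gamma_s(c(s))_j=1$.

**Step 3 (Polynomials do not separate the manifold from the curve).** By Baire's theorem, a dense set of $s\in U$ has $\mathcal W_{d,n}(s_1,\dots,s_d)\ne0$ for every $n$. For such $s$, no nonzero polynomial vanishes on the first $d$ coordinates of $\gamma_s$.

Fix such an $s$ and a polynomial $F$ vanishing on $\gamma_s$. The function $H=F\circ f(s,\cdot)$ is algebraic. If it were nonzero, it would satisfy $\sum_ia_i(x)H^i=0$ with polynomial coefficients and $a_0\ne0$. By (5), $a_0$ would vanish on the first $d$ coordinates of $\gamma_s$, which is impossible. So $H=0$.

On polynomials of degree less than $K$, let $R_1(s)$ and $R_2(s)$ be the ranks of $F\mapsto F\circ\gamma_s$ and $F\mapsto F\circ f(s,\cdot)$. By (5), the second kernel lies in the first, so $R_1\le R_2$. Both ranks are lower semicontinuous, and they agree on a dense set. Hence $R_2\le\max_UR_1$ throughout $U$. The two kernels therefore coincide on the nonempty open set $U'$ where $R_1$ is maximal.

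**Step 4 (Restriction to one instance).** For $s\in U'$, define

$$
\Psi(s,x)=\Big(s+\beta\log\big(mf(s,x)\big),\ \sum_jf_j(s,x)\Big)\in\mathbb R^{m+1}.
$$

If $\Psi(s,x)=(r,1)$, then $f(s,x)$ is a policy with scores $s$ in the instance with reward $r$. The points in (5) are admissible for this policy, so it is a $K$-mimic by Step 3.

We claim that $(s,c)\mapsto\Psi(s,\gamma_s(c)_{1..d})$ has invertible differential. Let $(\delta s,\delta c)$ lie in its kernel. Write $v_j=\delta s_j-\delta c$, and let $g_j,g_j'$ be the values of $g,g'$ at $s_j-c$. Then

$$
(1+\beta g_j'/g_j)\,v_j=-\delta c,\qquad\sum_jg_j'v_j=0.
$$

All $v_j$ have the same sign, so they vanish, and $\delta c=0$. This proves the claim.

Thus $\Psi$ is a submersion at $(s,\gamma_s(c(s))_{1..d})$, which represents the optimal policy of its instance. As $s$ ranges over $U'$, the corresponding rewards fill an open set. The fiber through each of these points is locally a manifold of dimension $d-1\ge1$. It maps injectively to policies, since the reward and the policy determine $(s,x)$. ∎

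If $m\ge m_0$ and $6K\le m$, these arcs consist of rest points of every $K$-rule that is consistent on instances with at most $m$ answers. No such rule is locally exact, so $K_h(m)>m/6$.

### 4.4 An Information-Theoretic Form of the Limit

Pooling groups from different prompts does not reveal whether a policy is optimal.

**Theorem 7 (Optimality Cannot Be Certified).** *Suppose $h$ is not of Weierstrass type, and fix $K$. There is $\delta>0$ such that, for every $\eta>0$, there are two finitely supported distributions over instance–policy pairs with these properties:*

1. *Under the first, the policy is always optimal.*
2. *Under the second, $\mathbb E[\mathcal J(\pi)-\mathcal J(\pi^*)]\ge\delta$.*
3. *The two laws of the observation are within total variation $\eta$.*

*Proof.* Take a suboptimal $K$-mimic $p$ from Proposition 6, with gap $\Delta>0$ and observation law $\mu_p$. On polynomials of degree less than $K$, evaluation at $p$ is a finite linear combination of evaluations at admissible points. Parts 1 and 3 of Theorem 2 then give a constant $C$ such that $|\int A\,d\mu_p|\le C$ whenever $A$ is bounded and $|\mathbb EA|\le1$ under all optimal policies.

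All these laws have finite support, so they belong to $\ell^1$ of the observation set. By the Hahn–Banach theorem, $\mu_p/C$ lies in the closed absolutely convex hull of the optimal laws. Hence

$$
\|\mu_p+\Lambda_-\mu_--\Lambda_+\mu_+\|_1\le\eta
$$

for finite mixtures $\mu_\pm$ of optimal laws and numbers $0\le\Lambda_\pm\le C$. Comparing total masses gives $|1+\Lambda_--\Lambda_+|\le\eta$. So $\mu_+$ and $(\mu_p+\Lambda_-\mu_-)/(1+\Lambda_-)$ are within total variation $\eta$. Take $\delta=\Delta/(1+C)$. ∎

A test that observes one group on each of $N$ independent prompts distinguishes the two cases with advantage at most $N\eta$. Since $\delta$ does not depend on $\eta$, no value of $N$ suffices.

## 5 Global Convergence with the Optimal Group Size

### 5.1 The Exact Number of Rollouts

**Theorem 8 (Optimal Group Size).** *Let $P,Q$ be coprime real polynomials of degrees $a,b$, with $Q>0$ on $(0,1)$. The least group size $K^*$ of an exact rule is as follows.*

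1. *If $h=P/Q$, put $D=b+\max(a,b)$. Then $K^*=D+1$ if $b=0$, and $K^*=D+2$ otherwise.*
2. *If $h=\lambda\log(P/Q)$, where $\lambda>0$ and $P/Q$ is not a proper power in $\mathbb C(x)$, put $D=a+b$. Then $K^*=D+1$ if $ab=0$, and $K^*=D+2$ otherwise.*

A proper power in Part 2 can be absorbed into $\lambda$.

*Proof.* **Upper bounds.** In the two cases, use Algorithm 1 with

$$
\Gamma=tQ(p)Q(q)-P(p)Q(q)+P(q)Q(p),\qquad
\Gamma=e^{t/2\lambda}Q(p)P(q)-e^{-t/2\lambda}P(p)Q(q).
$$

Put $v=t-h(p)+h(q)$. These polynomials equal $Q(p)Q(q)\,v$ and $2\sqrt{P(p)Q(p)P(q)Q(q)}\,\sinh(v/2\lambda)$. Each is $v$ times a positive analytic function, so the rule is exact by (3) and (4). Each has degree at most $D$, with equality when $t\ne0$.

For the cases with $D+1$ rollouts, let $\widehat F$ be the falling-factorial estimate of a polynomial $F(\nu_\pi(z_1))$ from the other $D$ rollouts. In Part 1 with $b=0$, use $A=s_1-\widehat h$. In Part 2, use $A=-e^{-s_1/\lambda}\widehat{P/Q}$ if $b=0$, and $A=e^{s_1/\lambda}\widehat{Q/P}$ if $a=0$. The conditional means are $\rho$, $-e^{-\rho/\lambda}$ and $e^{\rho/\lambda}$. Each is constant exactly when $\rho$ is.

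**Irreducibility.** We show that $\Gamma(t,\cdot,\cdot)$ is irreducible for all but finitely many $t$. Let $R=P/Q$ and $n=\max(a,b)$. Over $\mathbb C(w)$, take a root $p$ of $R(p)=w$. Take a root $q$ of $R(q)=w-t$ in Part 1, and of $R(q)=e^{-t/\lambda}w$ in Part 2. Let $L_1,L_2$ be their Galois closures.

For all but finitely many $t$, the only possible common branch points of $L_1$ and $L_2$ are $\infty$ in Part 1, and $0,\infty$ in Part 2. Hence $L_0=L_1\cap L_2$ is $\mathbb C(w)$ in Part 1, and has the form $\mathbb C(w^{1/k})$ in Part 2. In the latter case, $\mathbb C(p)$ and $\mathbb C(q)$ meet $L_0$ only in $\mathbb C(w)$, because $R$ is not a proper power.

So $p$ and $q$ both have degree $n$ over $L_0$. Since $L_1$ and $L_2$ are linearly disjoint over $L_0$, the irreducible relation between $p$ and $q$ has degree $n$ in each variable. It divides $\Gamma(t,\cdot,\cdot)$, which has degree at most $n$ in each variable. The two are therefore proportional.

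**Lower bounds.** Let $A$ be an exact $K$-rule. Choose a small $t\ne0$ for which $\Gamma(t,\cdot,\cdot)$ is irreducible and the curve $h(X)-h(Y)=t$ meets $(0,1/(2K))^2$. Take three answers with rewards $(t,0,0)$, and a policy $\pi=\pi_0=(p,q,q)$ with $h(p)-h(q)\ne t$.

Put $F(X,Y)=(\Phi_1-\Phi_2)(X,Y,Y)$. Since $\bar A(2)=\bar A(3)$, exactness gives $F(p,q)\ne0$. By Theorem 2, $F$ vanishes on an arc of the curve, so $\Gamma(t,\cdot,\cdot)$ divides $F$. Thus $K-1\ge D$.

If $K-1=D$, the two polynomials are proportional. By Part 1 of Theorem 2, the top-degree part of $\Gamma$ then contains only $X^D$ and $Y^D$. But it contains a mixed monomial when $b>0$ in Part 1, and when $ab>0$ in Part 2. ∎

### 5.2 Formal Convergence Guarantee

**Theorem 9 (Global Convergence).** *Suppose a rule has the form (3), where $C$ is smooth in $\pi$ and $C(y,y')$ has the sign of $\rho(y)-\rho(y')$. Then the flow (2) converges to $\pi^*$ from every initial policy.*

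*For the rules of Theorem 8, the convergence is exponential. Moreover, consider the stochastic update of softmax logits*

$$
\theta_{k+1}=\theta_k+\frac{\kappa}{k+k_0}\,\frac{A}{\pi_k(y_1)}\,e_{y_1}.
$$

*For each instance there is $\kappa$ with the following property. For every initial policy, every $\delta\in(0,1)$ and all large $k_0$, some event $\mathcal E$ of probability at least $1-\delta$ satisfies*

$$
\mathbb E\big[(\mathcal J(\pi_T)-\mathcal J(\pi^*))\mathbf 1_{\mathcal E}\big]=O(1/T).
$$

*Proof.* **The flow.** Let $\omega$ be the set of limit points of a maximal forward trajectory. Suppose $\omega$ meets the boundary, and choose $S$ maximal among the zero sets of its points. Every point of the compact set $\omega_S=\{\pi\in\omega:\pi(S)=0\}$ has zero set exactly $S$.

On approaching such a point, $\rho(y)-\rho(y')\to+\infty$ for $y\in S$ and $y'\notin S$. Indeed, $s(y)-s(y')\to+\infty$. The link terms cancel if the answers agree. Otherwise $\nu_\pi(\mathsf Ey')$ stays away from $0$ and $\nu_\pi(\mathsf Ey)$ stays away from $1$, so their contribution is bounded below.

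By antisymmetry, $\pi(S)$ is increasing in a neighborhood of $\omega_S$. By compactness, there is $\varepsilon>0$ such that, at late times, the trajectory lies in this neighborhood whenever $\pi(S)<\varepsilon$. So $\pi(S)$ stays away from zero, a contradiction.

The trajectory thus remains in a compact subset of the interior. By (4) and LaSalle's principle, it converges to $\pi^*$. Every rule of Theorem 8 satisfies the hypothesis of Lemma 5; when $\bar A=f(\rho)$, take $C(y,y')=f(\rho(y))-f(\rho(y'))$. This gives the exponential rate.

**The stochastic update.** Put $\Delta=\mathcal J-\mathcal J(\pi^*)$. Choose $\varepsilon$ so that $V=\{\Delta\le\varepsilon\}$ is a compact subset of the region in Lemma 5. Set $\kappa=2/\mu$ and $\eta_k=\kappa/(k+k_0)$.

The mean direction of the update is $\bar A$, whose flow is (2), and the sampled directions are bounded on compact sets of policies. The flow enters $\{\Delta<\varepsilon\delta/4\}$ in finite time. As $k_0\to\infty$, we have $\sum_k\eta_k^2\to0$, so Doob's and Gronwall's inequalities show that the iterates track the flow up to that time. They therefore lie in this set at a deterministic step with probability at least $1-\delta/2$.

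From then on, until they leave $V$, Taylor's theorem gives

$$
\mathbb E[\Delta_{k+1}\mid\theta_k]\le(1-\mu\eta_k)\Delta_k+C'\eta_k^2 .
$$

The stopped process $\Delta_k+C'\sum_{j\ge k}\eta_j^2$ is a nonnegative supermartingale. For large $k_0$, the probability of leaving $V$ is thus at most $\delta/2$. Multiply the displayed inequality by the indicator of having entered and not yet left. Since $\mu\eta_k=2/(k+k_0)$, induction gives the $O(1/T)$ bound. ∎

## 6 Examples of Solvable and Unsolvable Games

For a link of Weierstrass type, the polynomial $Q$ of Section 4.2 shows that the level curve $h(p)-h(q)=t$ is algebraic for some small $t\ne0$. The coordinates $p,q$ then extend to meromorphic functions on a compact Riemann surface.

**Corollary 10 (Entropy Plus a Polynomial).** *Let $h(p)=\lambda\log p+P(p)$ be a link, with $\lambda>0$ and $P$ a nonconstant polynomial. Then $K_h(m)=\Theta(m)$.*

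*Proof.* Suppose $h$ is of Weierstrass type. On the Riemann surface, $p/q=\exp\big((t-P(p)+P(q))/\lambda\big)$. A pole of the exponent would be an essential singularity of $p/q$, so the exponent is constant. Thus $p=\kappa q$ for some $\kappa>0$, and $P(\kappa q)-P(q)$ is constant. This forces $\kappa=1$ and $t=0$, a contradiction. Apply Theorem 4. ∎

**Corollary 11 (Tsallis Games).** *Let $h(p)=p^\alpha/\alpha$ with $\alpha\ne0$, the link of the Tsallis penalty of order $\alpha+1$. A locally exact rule exists if and only if $\alpha\in\mathbb Q$. An exact rule exists if and only if $3\alpha\in\mathbb Z$.*

*Proof.* **Local exactness.** If $\alpha$ is rational, then $g$ is algebraic. Conversely, on an algebraic level curve with $t\ne0$, the function $(p/q)^\alpha=(p/q)\,dq/dp$ is meromorphic, and $p/q$ is nonconstant. Comparing orders at a zero of $p/q$ gives $\alpha\in\mathbb Q$.

**Exactness when $3\alpha\in\mathbb Z$.** Put $x=p^\alpha$, $y=q^\alpha$ and $\tau=\alpha t$, and define

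$$
\Gamma=\alpha^{-1}(pq)^{9|\alpha|}\big[(3\tau xy)^3-(x^3-y^3-\tau^3)^3\big].
$$

This is a polynomial in $(t,p,q)$ with the required antisymmetry. Since

$$
3\tau xy-(x^3-y^3-\tau^3)=\tfrac12(\tau-x+y)\big[(x+y)^2+(\tau+x)^2+(\tau-y)^2\big],
$$

it has the sign of $t-h(p)+h(q)$. Algorithm 1 is therefore exact, and its flow converges globally by Theorem 9.

**The remaining rationals.** Let $\alpha$ have reduced denominator $b\notin\{1,3\}$. We first find $p,q>0$ and $b$-th roots of unity $\zeta,\zeta'$ such that

$$
\tau:=\zeta p^\alpha-\zeta'q^\alpha\in\mathbb R\setminus\{0,\ p^\alpha-q^\alpha\}.
$$

For even $b$, take $\zeta=\zeta'=-1$ and $p\ne q$. For odd $b\ge5$, take $\zeta=e^{2\pi i/b}$, $\zeta'=\zeta^2$ and $p^\alpha=2\cos(2\pi/b)\,q^\alpha$, which gives $\tau=q^\alpha$.

Rescale so that $N(p+q)=1$ for a large integer $N$. Take $\pi=\pi_0$ with $N$ answers of mass $p$ and reward $\tau/\alpha$, and $N$ answers of mass $q$ and reward $0$. This policy is suboptimal. The curve $X^\alpha-Y^\alpha=\tau$ scales with $(p,q)$, so for any given $K$ it has an admissible arc once $N$ is large.

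Suppose a polynomial $F(X,Y)$ vanishes on this arc. Then $F(u^{1/\alpha},(u-\tau)^{1/\alpha})=0$ for $u$ in an interval. By continuation in $\mathbb C\setminus\{0,\tau\}$, the identity holds at $u=\zeta p^\alpha$ for any choice of the two logarithms.

Write $\zeta=e^{2\pi i\alpha j}$ with $j\in\mathbb Z$. The choice $\log u=\alpha(\log p+2\pi ij)$ gives $u^{1/\alpha}=p$. A similar choice gives $(u-\tau)^{1/\alpha}=q$. So $F(p,q)=0$, and the suboptimal policy is a $K$-mimic. No $K$-rule is exact. ∎

## 7 Choosing a Solvable Game: Practical Guidance

| Penalty | Link $h(p)$ | Least group size |
|---|---|---|
| Collision | $p$ | $2$, exact |
| Polynomial | degree $d$ | $d+1$, exact |
| Shannon, possibly smoothed | $\log(p+\tau)$, $\tau\ge0$ | $2$, exact |
| Burg | $-1/p$ | $4$, exact |
| Fermi–Dirac, Bose–Einstein | $\log\frac{p}{1\mp p}$ | $4$, exact |
| Tsallis, $3\alpha\in\mathbb Z$ | $p^\alpha/\alpha$ | finite, exact |
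| Tsallis, other rational $\alpha$ | $p^\alpha/\alpha$ | finite, only locally exact |
| Tsallis, irrational $\alpha$ | $p^\alpha/\alpha$ | $\Theta(m)$ for local exactness |
| Shannon plus collision | $\log p+p$ | $\Theta(m)$ for local exactness |

**Use the advantage as given.** The rules of Theorem 8 already account for the reward and the KL term. Adding a separate KL gradient, or standardizing within the group, defines a different rule and can move its rest points.

**Check a combined penalty as a whole.** Solvability is not preserved by sums. For an unsolvable link, the missing quantity is the normalizer in (1). If $c$ were known, $g(s_1-c)-\mathbf 1[z_2=z_1]$ would be an unbiased estimate of the violation of (1). Thus $c$ is the natural quantity for a critic to store.

## 8 Conclusion

For separable analytic penalties, the limit of exact small-group training is set by algebraic addition theorems. Links of Weierstrass type admit a bounded group size, and all others need a group size proportional to the number of answers.

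The classification of local exactness is complete in this setting. Within the Weierstrass class, we have settled global exactness for rational, log-rational and power links only. Our convergence rates concern tabular policies and have instance-dependent constants. Non-separable penalties and misspecified policy classes are not covered.

## Appendix A: A Rule with $m+2$ Rollouts for Every Link

We prove that $K_h(m)\le m+2$. For $3\le k\le m$, we will choose a permutation-equivariant map $a^k:\mathbb R^k\to\mathbb R^k$ and a constant $b_k$. Define

$$
A=\mathbf 1[z_1=z_2]\Big(s_1-s_2+\sum_{k=3}^m\frac{\mathbf 1[z_2,\dots,z_{k+1}\text{ distinct}]}{(k-1)!}\big(a^k_1(s_2,\dots,s_{k+1})-b_k\mathbf 1[z_{k+2}=z_1]\big)\Big).
$$

For two traces with the same answer $z$, we have $\bar A(y)-\bar A(y')=\nu_\pi(z)(s(y)-s(y'))$. Scores are therefore constant within answers at every rest point, as they are at $\pi^*$. For such a policy, with marginal $p$ and answer scores $s$, the mean advantage of answer $i$ is

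$$
F_i(s,p)=\sum_{S\ni i,\ |S|\ge3}\big(a_i^{|S|}(s_S)-b_{|S|}p_i\big)\prod_{j\in S}p_j .
$$

The map $(p,c)\mapsto h(p)+c\mathbf 1$, with $p$ in the open simplex on $k$ answers, is a diffeomorphism onto an open set $O_k\subset\mathbb R^k$. Let $p^*(s)$ be the first component of its inverse.

The boundary of $O_k$ is a null set. Indeed, along a sequence converging to a boundary point, $c$ stays bounded because $\sum_jp_j=1$. Every boundary point therefore has the form $h(\bar p)+c\mathbf 1$, where $\bar p$ lies in the relative interior of a proper face and $h$ is extended by its finite endpoint limits. These points form finitely many smooth images of dimension less than $k$.

Proceed by induction on $k$. On instances with exactly $k$ answers, the terms of higher order vanish. Let $F_i^<$ be the sum of the terms of lower order, which are already defined. Set

$$
a_i^k(s)=b_kp_i^*(s)-\frac{F_i^<(s,p^*(s))}{\prod_jp_j^*(s)}\quad\text{on }O_k,
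$$

and $a^k=0$ elsewhere. Then $F(s,p^*(s))=0$, so the rule is consistent. By induction, each $a^k$ is Borel, and smooth off a closed null set.

View the derivative of $F$ in $p$ at $p^*(s)$ as a map from $\{v:\sum_jv_j=0\}$ to $\mathbb R^k/\mathbb R\mathbf 1$, and identify these two spaces. It equals $H(s)-b_k\big(\prod_jp_j^*(s)\big)\mathrm{Id}$, where $H(s)$ does not depend on $b_k$. For each $s$, it is singular for only finitely many $b_k$. By Fubini's theorem, we can choose $b_k$ so that it is invertible for almost every $s\in O_k$.

Near almost every point $(s,p^*(s))$, the implicit function theorem now shows that $F(s',p)$ is constant across answers only when $p=p^*(s')$. By (1), such a policy is optimal. Hence $\pi^*$ is an isolated rest point for almost every reward. ∎
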